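# POWER-LAW PLATEAUS AT THE NON-STRICT SADDLES OF NEURON SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Splitting a neuron turns a minimum of a narrow network into a line of critical points of a wider one. The line contains non-strict saddles, at which one copy has outgoing weight zero. We determine how long randomly initialized gradient flow is delayed there. The escape time $T$ has a power-law tail, whose exponent is an explicit function of the spectrum of the splitting matrix $Y$. For definite $Y$ the exponent is $2$, in every input dimension $d\ge2$ and for any number of added neurons, so successful runs have infinite variance in training time. In this case long plateaus also have a universal shape, and $\pi/T$ over the runs that escape has the same law near zero as the smallest nonzero Hessian eigenvalue over the runs that get stuck. For two softplus neurons learning an orthonormal teacher of width $k=d$, the exponent tends to approximately $3.04$ as $k$ grows.

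## 1 INTRODUCTION

The loss landscape of a neural network contains the critical points of all narrower networks (Fukumizu & Amari, 2000). The paper *Towards a Complete Theory of Neural Networks with Few Neurons*, cited below as [FN], computes the signs of the Hessian eigenvalues along the resulting lines. For one output, it finds a non-strict saddle at mixing ratio zero and raises the possibility that optimization stalls there. A run that leaves such a point may still have waited a very long time. We therefore ask: *"What is the distribution of the time lost at the non-strict saddle?"*

Near a nondegenerate saddle, the probability of a delay longer than $t$ decays exponentially. We prove that here it decays as $t^{-\alpha}$, up to logarithms, where

$$\alpha(Y)=\min\Big\{d+1,\ \ 2+\min_{i}\sum_{l=1}^d\Big(1-\frac{\lambda_l(Y)}{\lambda_i(Y)}\Big)_+\Big\}.\tag{1}$$

The signs of the eigenvalues $\lambda_i(Y)$ classify the critical points on the line. Eq. 1 shows that their ratios govern the waiting time. When $Y$ is definite we have $\alpha=2$, and we obtain exact asymptotics at every width.

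### 1.1 Related Work

The classification of split points into minima and saddles is due to Fukumizu & Amari (2000), Fukumizu et al. (2019), [FN], and Ding et al. (2026). The closest work on the dynamics is by Wei et al. (2008) and Amari et al. (2018), who integrate a truncation of the slow equations near the line and describe its attracting and repelling parts. The quantity $E$ in Section 2.2 is the local form of their conserved quantity. Tsutsui (2020) studies the line using center manifolds. To our knowledge, these works do not give the law of the escape time. Truncation alone cannot give it: a delay $t$ requires $E$ to be tuned to precision $t^{-2}$, while the neglected terms shift $E$ by an amount independent of $t$.

Another line of work proves that saddles are almost surely avoided: strict ones (Lee et al., 2016), and certain non-strict ones (Achour et al., 2025). The latter criterion excludes our saddles, whose leading Taylor term is positive semidefinite. Jacot et al. (2021) and Rawal & DeWeese (2026) study escape from the origin of deep networks at small initialization. We borrow Łojasiewicz's length estimate, Shilnikov's boundary value method (Shilnikov et al., 1998), and the bottleneck calculation of intermittency theory (Pomeau & Manneville, 1980).

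## 2 PRELIMINARIES AND OVERVIEW

We consider networks $f(x)=\sum_i a_i\sigma(w_i\cdot x)$ with one output and $x\in\mathbb R^d$, $d\ge2$. The loss is $L(\theta)=\langle c(f(x),f^*(x))\rangle_{\mathbb P}$, and training is the gradient flow $\dot\theta=-\nabla L(\theta)$. The activation, cost, target and input distribution are arbitrary, provided that $L$ is smooth and can be differentiated under the average.

### 2.1 The Non-Strict Saddle and Its Escape Time

Let $\theta^*$ be a local minimum of the $n$-neuron network, with loss $L_0$. For a neuron $(w_j,a_j)$ of $\theta^*$, the splitting matrix is

$$Y=a_j\big\langle\sigma''(w_j\cdot x)\,xx^T\,c'(f(x),f^*(x))\big\rangle_{\mathbb P}.$$

**Assumption 2.1.** *The Hessian $HL(\theta^*)$ is positive definite and $Y$ is invertible.*

Replacing the neuron by $(w_j,\mu_0a_j)\oplus\dots\oplus(w_j,\mu_ha_j)$ with $\sum\mu_i=1$ gives a critical point of the network with $n+h$ neurons. We fix such a point $p$ with $\mu_0=0$, as follows.

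- If $Y$ is positive definite, $h\ge1$ is arbitrary and $\mu_1,\dots,\mu_h>0$.
- If $Y$ is negative definite, $h\ge1$ is arbitrary and $\mu_1>0>\mu_2,\dots,\mu_h$.
- If $Y$ is indefinite, $h=1$.

For $h=1$, the point $p$ is the non-strict saddle of [FN].

Fix a sufficiently small $\varepsilon>0$, and then a sufficiently small open neighborhood $\mathcal N$ of $p$. The *escape time* is

$$T=\inf\{t\ge0: L(\theta(t))\le L_0-\varepsilon\}.$$

The initial points whose trajectories meet $\mathcal N$ form an open set. An initialization is *admissible* if it has a continuous density $q$ with compact support in this set. The support need not be close to $p$.

### 2.2 The Cubic Model

After the fast directions have relaxed, two variables matter: a multiple $u$ of the outgoing weight of copy $0$, and the displacement $\delta\in\mathbb R^d$ of its incoming vector. To leading order,

$$\dot u=-\delta^TA\delta,\qquad \dot\delta=-uA\delta,\qquad A=\frac{Y}{a_j\sqrt{2+2/h}}.\tag{2}$$

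This system conserves $E=u^2-|\delta|^2$. If $v$ is a unit eigenvector of $A$ with eigenvalue $\lambda>0$, it has the solutions

$$\rho\Big(\cot\lambda\rho t,\ \frac{v}{\sin\lambda\rho t}\Big)\qquad\text{and}\qquad\rho\Big(\coth\lambda\rho t,\ \frac{v}{\sinh\lambda\rho t}\Big).\tag{3}$$

The first has $E=-\rho^2$ and passes the saddle in time $\pi/(\lambda\rho)$. The second has $E=\rho^2$ and converges to the line at rate $\lambda\rho$. The theorems below concern the full gradient flow.

## 3 DEFINITE SPLITTING MATRICES GIVE AN INVERSE-SQUARE LAW

For definite $Y$, a run from an admissible initialization with $T=\infty$ converges to a split point. Let $\lambda^\dagger$ be the smallest nonzero eigenvalue of the Hessian at its limit.

**Theorem 3.1.** *Let $Y$ be definite and $h\ge1$. Let $q$ be admissible and positive at some point whose trajectory converges to $p$. Then there is one constant $K\in(0,\infty)$ such that*

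$$\Pr(t<T<\infty)\sim\frac{K\pi^2}{t^2}\quad(t\to\infty),\qquad \Pr(T=\infty,\ \lambda^\dagger<\ell)\sim K\ell^2\quad(\ell\to0).$$

Eliminating $K$ gives a relation with no free parameter:

$$\Pr(t<T<\infty)\ \sim\ \Pr\big(T=\infty,\ \lambda^\dagger<\pi/t\big).$$

Thus the Hessians of the failed runs predict the frequency of late successes. The two events occupy thin layers of equal width on opposite sides of one hypersurface.

Long plateaus also have a common shape. Let $\mu(t)a_j$ be the outgoing weight of copy $0$, and let $\lambda_Y$ be the eigenvalue of $Y$ closest to zero.

**Theorem 3.2.** *In the setting of Theorem 3.1, condition on $t<T<\infty$ and let $t\to\infty$. Then, in probability and locally uniformly in $\tau\in(0,1)$,*

$$T\mu(\tau T)\to\frac{\pi}{\lambda_Y}\cot\pi\tau,\qquad T^3\big(L(\theta(\tau T))-L_0\big)\to\Big(1+\frac1h\Big)\frac{\pi^3a_j^2}{\lambda_Y^2}\,\frac{\cos\pi\tau}{\sin^3\pi\tau}.$$

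Both theorems are proved in Appendix B.

A definite $Y$ appears numerically in Figure 3(d) of [FN]. In fact every spectrum occurs, up to a positive factor. Take one softplus neuron $f$ with $w\neq0$ and $a\ne0$, Gaussian inputs, and the square cost. The functions $\sigma(w\cdot x)$, $\sigma'(w\cdot x)x_i$ and $\sigma''(w\cdot x)x_ix_l$ with $i\le l$ are linearly independent. We can therefore choose $f-f^*$ orthogonal to the first two families and with any prescribed $Y$. Scaling this residual down makes the Hessian positive definite.

## 4 THE EXPONENT FOR INDEFINITE SPLITTING MATRICES

For indefinite $Y$, both sides of $p$ on the line consist of strict saddles. The tail is still polynomial.

**Theorem 4.1.** *Let $Y$ be indefinite, and let $q$ be admissible with $q(p)>0$. With $\alpha=\alpha(Y)$ from Eq. 1, there are $c,C>0$ such that for all large $t$,*

$$c\,t^{-\alpha}\le\Pr(T>t)\le C\,t^{-\alpha}(\log t)^{2\alpha+2}.$$

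To be delayed for time $t$, a trajectory must come within distance about $\rho=1/t$ of $p$. Starting that close in the slow variables has probability $\rho^{d+1}$. Alternatively, it can arrive along the $i$-th eigenvector. Tuning $E$ then costs $\rho^2$, and each coordinate that contracts too slowly costs $\rho^{1-\lambda_l/\lambda_i}$. Appendix C shows that the cheapest of these options determines the tail.

A positive continuous density dominates a multiple of an admissible one. This gives a consequence for standard initializations.

**Corollary 4.2.** *Under Assumption 2.1, any initialization with a positive continuous density, such as a Gaussian, satisfies $\Pr(t<T<\infty)\ge c\,t^{-\alpha(Y)}$ for large $t$. For definite $Y$, we have $\mathbb E[T^2\mid T<\infty]=\infty$ at every width larger than $n$.*

### 4.1 The Plateau of the Damped Average

For an orthonormal teacher, [FN] describes the one-neuron solution as a damped average of the teacher neurons. Its non-strict saddle has $d+1$ flat directions, but the exponent stays bounded as $d$ grows.

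**Proposition 4.3.** *Let $\sigma(x)=\log(1+e^x)$, let the input be standard Gaussian in $\mathbb R^k$, and take the square cost with $f^*(x)=\sum_{i=1}^k\sigma(x_i)$. For large $k$, the one-neuron network has a local minimum with $w$ parallel to $(1,\dots,1)$ that satisfies Assumption 2.1. Its matrix $Y$ is indefinite, and for a standard Gaussian $g$,*

$$\lim_{k\to\infty}\alpha(Y)=2+\kappa,\qquad\kappa=\frac{\sigma(0)\sigma''(0)}{\langle\sigma(g)\rangle\langle\sigma''(g)\rangle}\approx1.04.$$

The proof is in Appendix D.

## 5 CONCLUSION & FUTURE DIRECTIONS

The non-strict saddles created by neuron splitting make training times heavy-tailed. For a definite splitting matrix, no amount of overparameterization removes the inverse-square tail. Our results do not estimate its prefactor, which may be very small for wide networks. They also leave a logarithmic gap in Theorem 4.1, and they do not cover ReLU, singular $Y$, or discrete and noisy updates. It would be useful to know at what time gradient noise cuts off the power law.

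## REFERENCES

[FN] Anonymous. Towards a complete theory of neural networks with few neurons. Manuscript under double-blind review.

E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268, 2025.

S. Amari, T. Ozeki, R. Karakida, Y. Yoshida, and M. Okada. Dynamics of learning in MLP: Natural gradient and singularity revisited. *Neural Computation*, 30, 2018.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.

K. Fukumizu, S. Yamaguchi, Y. Mototake, and M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. *NeurIPS*, 2019.

A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.

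J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74, 1980.

D. Rawal and M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.

L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua. *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

D. Tsutsui. Center manifold analysis of plateau phenomena caused by degeneration of three-layer perceptron. *Neural Computation*, 32, 2020.

H. Wei, J. Zhang, F. Cousseau, T. Ozeki, and S. Amari. Dynamics of learning near singularities in layered networks. *Neural Computation*, 20, 2008.

## A GENERAL PROPERTIES OF THE FLOW NEAR THE SADDLE

Throughout, $c,C>0$ are constants that may change between lines. We write

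$$\zeta=(u,\delta),\qquad r=|\zeta|,\qquad G(\zeta)=\tfrac12u\,\delta^TA\delta,\qquad M_0=\operatorname{diag}(2,\mathrm{Id}).$$

The vector field in Eq. 2 is $X_0=-M_0\nabla G$. Both $G$ and Eq. 2 are unchanged under $(u,A)\to(-u,-A)$.

### A.1 Reduction to the Slow Variables

We use the reduction theorem (Shilnikov et al., 1998, Chapter 5). Suppose that the linearization of a smooth vector field at an equilibrium has only zero and negative eigenvalues. Then there is a local $C^4$ invariant manifold $\mathcal W$, tangent to the center subspace and containing all nearby equilibria. There are also local $C^1$ coordinates $(x,y')$, with $\mathcal W=\{y'=0\}$, in which $x$ follows the flow on $\mathcal W$ and $|y'(t)|\le Ce^{-ct}|y'(0)|$.

**Lemma A.1.** *The manifold $\mathcal W$ at $p$ has coordinates $(\zeta,\nu)$, with $\nu\in\mathbb R^{h-1}$ and $uA=\mu Y$, in which $L=L_0+G+O(r^4)$ and*

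$$\dot\zeta=X:=-M(\zeta,\nu)\nabla G,\qquad\dot\nu=-\tilde M(\zeta,\nu)\nabla G.\tag{4}$$

*The matrices are $C^2$, with $M(0,\nu)=M_0$ and $\tilde M(0,\nu)=0$. The points with $\delta=0$ are the split points.*

*Proof.* Let $(w,a)$ be copy $0$. Without this copy, the Hessian at $p$ is the quadratic form

$$HL(\theta^*)[\Delta\bar\theta]+\sum_{i=1}^h\mu_i(\Delta w_i-\Delta\bar w)^TY(\Delta w_i-\Delta\bar w).$$

Here $i$ labels the copies, and $\Delta\bar\theta$ merges them through $\Delta\bar w=\sum\mu_i\Delta w_i$ and $\Delta\bar a=\sum\Delta a_i$.

The sum is positive unless all $\Delta w_i$ agree. This is clear for positive definite $Y$. For negative definite $Y$, the form $\sum\mu_it_i^2$ has signature $(1,h-1)$ and is positive at $(1,\dots,1)$, so it is negative definite on $\{\sum\mu_it_i=0\}$. The kernel therefore consists of the redistributions of outgoing weight among the $h$ copies. Let $\nu$ be orthonormal coordinates on this kernel, and $\vartheta$ coordinates on its orthogonal complement.

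The Morse lemma in $\vartheta$, with parameters $(w,a,\nu)$, gives

$$L=L_0+\tfrac12|y|^2+F(w,a,\nu),$$

where $y=0$ exactly when $\partial_\vartheta L=0$. Since $F(w,0,\nu)=0$, we can write $F=a\phi$ with $\phi$ smooth. Split points are critical with loss $L_0$, so $\phi$ and $\partial_w\phi$ vanish at $w=w_j$. Moreover $\phi(w,0,\nu)=\langle\sigma(w\cdot x)c'\rangle_{\mathbb P}$ has Hessian $Y/a_j$ at $w_j$.

A second application of the Morse lemma gives a coordinate $\delta$ with $\phi=\delta^TY\delta/(2a_j)$. It vanishes at $w=w_j$, and $\partial_w\delta=\mathrm{Id}$ there when $a=0$. With $u=a\sqrt{2+2/h}$, we have exactly

$$L=L_0+\tfrac12|y|^2+G(\zeta).$$

Write $\mathcal W$ as a graph $y=\psi(\zeta,\nu)$. Its Euclidean normal spaces are graphs $\{(v,\Gamma v)\}$ over the $y$-directions. By invariance, $dL$ vanishes on them, so $\psi=-\Gamma^T(\nabla G,0)=O(r^2)$. The flow on $\mathcal W$ is the gradient flow of $G+|\psi|^2/2$ in the induced metric $\mathsf g$. Its vector field is

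$$-\mathsf g^{-1}(\mathrm{Id}-D\psi^T\Gamma^T)(\nabla G,0).$$

At $\zeta=0$, the tangent space of $\mathcal W$ is an invariant subspace of the Hessian close to its kernel, hence equal to the kernel. There $D\psi=0$, and

$$\mathsf g=(1+1/h)\,da^2+|dw|^2+|d\nu|^2=\tfrac12du^2+|d\delta|^2+|d\nu|^2.\qquad\square$$

### A.2 Length Estimates

Fix a small $R$, and let $T_R$ be the first time at which $r=R$.

**Lemma A.2.** *The following hold up to time $T_R$.*

*i. $\dot G\le-c\,r|G|\le-c'|G|^{4/3}$.*

*ii. The length of $\zeta$ between times $t_1<t_2$ is at most $C\big(G(t_1)^{1/3}-G(t_2)^{1/3}\big)$, with real cube roots. Moreover $|E(t_1)-E(t_2)|\le C\max\{r(t_1),r(t_2)\}^3$.*

*iii. There is $K_0$ such that, if a trajectory reaches $r\le\rho$, then $|E|\le|\delta|^2/2$ and $G\ge cr^3$ at all earlier times with $r\ge K_0\rho$.*

*Proof.* The expression $|\nabla G|^2=\frac14(\delta^TA\delta)^2+u^2|A\delta|^2$ dominates both $c|\delta||G|$ and $c|u||G|$. Since $\dot G\le-c|\nabla G|^2$ and $|G|\le Cr^3$, we get (i).

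Next, $|\dot\zeta|\le C|\nabla G|\le-C\frac{d}{dt}G^{1/3}$ gives the length bound. In particular $r\le C\max\{r(t_1),r(t_2)\}$ between the two times. As $X_0$ conserves $E$, we have $|\dot E|\le Cr^2|\dot\zeta|$, which proves (ii).

For (iii), part (ii) gives $|E|\le\rho^2+Cr^3\le r^2/5$ and $r-\rho\le CG^{1/3}+C\rho$. Take $K_0$ large. $\square$

The same estimate shows that $\nu$ moves by $O(R^2)$. Along the full flow,

$$L=L_0+G+O(r^4)+O(|y'(0)|e^{-ct}).\tag{5}$$

A trajectory starting at $r\ll R$ has $G\le-cR^3$ at time $T_R$, by (ii). Choose $\varepsilon\ll R^3$, then $R_1^3\ll\varepsilon$, and then $\mathcal N$ of radius at most $R_0\ll\varepsilon$, $R_0\ll R_1$, in the coordinates $(\zeta,\nu,y')$. For initial points in $\mathcal N$, Eq. 5 gives

$$T_{R_1}\le T\le T_R.$$

We use no other property of $T$.

By a partition of unity, an admissible density is a finite sum of pieces that the flow carries into $\mathcal N$ at fixed times. Bounded time shifts do not affect our claims. After integrating out $y'$, we may assume that $(\zeta,\nu)$ starts with a continuous, compactly supported density $\bar q$ in $\{r<R_0\}$.

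### A.3 Coordinates in the Cone

On $\mathcal C=\{u>0,\ |E|\le|\delta|^2/2\}$ we use the coordinates $(\delta,E,\nu)$ and the time $s$ with $ds=u\,dt$. Eq. 4 becomes

$$\delta'=-A\delta+P,\qquad E'=Q,\qquad\nu'=W.\tag{6}$$

The remainders in Eq. 4 are $O(r^3)$, with $\zeta$-derivatives $O(r^2)$ and $\nu$-derivatives $O(r^3)$. Since $u=\sqrt{E+|\delta|^2}\asymp|\delta|$, we obtain these bounds, up to constants:

| | value | $\partial_\delta$ | $\partial_E$ | $\partial_\nu$ |
|---|---|---|---|---|
| $P,\ W$ | $\lvert\delta\rvert^2$ | $\lvert\delta\rvert$ | $1$ | $\lvert\delta\rvert^2$ |
| $Q$ | $\lvert\delta\rvert^3$ | $\lvert\delta\rvert^2$ | $\lvert\delta\rvert$ | $\lvert\delta\rvert^3$ |

Multiply $P,Q,W$ by a smooth function of $E/|\delta|^2$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. This extends Eq. 6 to all $E\in\mathbb R$ with the same bounds. The extension is $C^1$ off the invariant set $\{\delta=0\}$. Its solutions are true trajectories while they stay in $\mathcal C$.

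## B PROOFS FOR DEFINITE SPLITTING MATRICES

*Proof Sketch.* We correct $E$ to an exact first integral $I$. For small $I$, almost every trajectory aligns with the softest eigenspace and converges, after rescaling, to one of the solutions in Eq. 3. We then integrate across $\{I=0\}$. *End of Proof Sketch.*

We may assume that $A$ is positive definite. Let $\lambda$ be its smallest eigenvalue and $V$ the corresponding eigenspace. If $G$ ever becomes negative, then $T<\infty$ by Lemma A.2(i). Otherwise the trajectory has length $O(R_0)$, so $T=\infty$ and it converges to a point $(u_\infty,0,\nu_\infty)$. For $u_\infty>0$, linearizing Eq. 4 there gives

$$\lambda^\dagger=\lambda u_\infty(1+O(u_\infty)),\tag{7}$$

because the eigenvalues transverse to $\mathcal W$ stay away from zero.

### B.1 An Exact First Integral

Every solution of the extended Eq. 6 satisfies $|\delta(s)|\le\omega(s):=|\delta_0|e^{-\lambda s/2}$. Hence $I=\lim_{s\to\infty}E(s)$ exists, is constant along solutions, and satisfies

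$$|I-E|\le C|\delta|^3.\tag{8}$$

Let $(\Delta_\delta,\Delta_E,\Delta_\nu)$ solve the variational equation, and put $m=|\Delta_\delta|+\omega|\Delta_\nu|$. The table gives

$$m'\le-\tfrac\lambda4m+C|\Delta_E|,\qquad|\Delta_E'|\le C\omega\,(m+|\Delta_E|).$$

The first inequality gives $m\le m(0)+C\sup|\Delta_E|$. Inserting this into the second yields

$$\int_0^\infty|\Delta_E'|\,ds\le C|\delta_0|\big(m(0)+|\Delta_E(0)|\big),$$

with exponentially small tails. Thus $I$ is $C^1$ on $\{\delta\ne0\}$, and

$$\partial_EI=1+O(|\delta|),\qquad\partial_\delta I=O(|\delta|),\qquad\partial_\nu I=O(|\delta|^2).\tag{9}$$

In the original coordinates, $\partial_uI\asymp|\delta|$ on $\mathcal C$. The set $\{I=0\}$ is a $C^1$ graph $u=u_*(\delta,\nu)$ in the interior of $\mathcal C$. Its points, together with $\{\zeta=0\}$, are exactly those for which $\zeta(t)\to0$, by Eq. 8 and Lemma A.2(iii).

### B.2 Alignment with the Softest Eigenspace

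On $\{I=0\}$, eliminate $E$ and put $\xi=e^{\lambda s}\delta$. Then $\xi'=-(A-\lambda)\xi+O(|\delta||\xi|)$. Hence $|\xi|\le2R_0$, and $\xi$ converges to a vector $\Xi(\delta_0,\nu_0)\in V$.

By the table and Eq. 9, the nonlinear terms in the equations for $(\xi,\nu)$ have Lipschitz constant at most $CR_0e^{-\lambda s}$ on $\{|\xi|\le2R_0\}$. Gronwall's inequality gives

$$\Xi(\delta_0+v,\nu_0)-\Xi(\delta_0,\nu_0)=v+O(R_0|v|)\qquad(v\in V).$$

So $\Xi$ has at most one zero on each translate of $V$, and $\Xi\ne0$ almost everywhere.

Fix $(\delta_0,\nu_0)$ with $\Xi\neq0$, and let $u_0\to u_*$. Put $\rho=|I|^{1/2}\to0$. The ratio $\beta=|\delta_{V^\perp}|/|\delta_V|$ tends to zero along the solution with $I=0$. Along every solution,

$$\beta'\le C|\delta|(1+\beta)^2.$$

Use continuous dependence up to a large fixed time, and this inequality afterwards. It follows that $\beta(s)\to0$ whenever $s\to\infty$ and $\rho\to0$ together.

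### B.3 The Scaling Limit

For $N\ge2$, let $t_N$ be the first time at which $|\delta|=N\rho$. By Eq. 8 the solution stays in $\mathcal C$ until then. There $\frac{d}{dt}|\delta|\le-c|\delta|^2$, so $\rho t_N\le C/N$.

At time $t_N$ we have $E/\rho^2\to\operatorname{sign}I$ and $\beta\to0$. The rescaled path $\zeta(t_N+\cdot/\rho)/\rho$ has vector field $X_0+O(\rho)$ on compact sets. It therefore approaches the family in Eq. 3 with $\rho=1$, $v\in V$, and a time shift $O(1/N)$.

*Case $I<0$.* Follow the first solution of Eq. 3 until $|\delta|$ is again $N\rho$. This happens at time $(\pi/\lambda+O(1/N))/\rho$, before $T_{R_1}$. At that time $G\le-cN^3\rho^3$. By Lemma A.2(i), the remaining time until $T_R$ is at most $C/(N\rho)$. Letting $\rho\to0$ and then $N\to\infty$ gives

$$\rho T\to\frac\pi\lambda,\qquad\frac{u(\tau T)}\rho\to\cot\pi\tau,\qquad\frac{G(\tau T)}{\rho^3}\to\frac{\lambda\cos\pi\tau}{2\sin^3\pi\tau},\tag{10}$$

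locally uniformly in $\tau\in(0,1)$.

*Case $I>0$.* Given a small $\eta>0$, the second solution of Eq. 3 reaches a point with $|u-\rho|\le\eta\rho$ and $0<G\le\eta^3\rho^3$. While $G\ge0$, the remaining length is at most $C\eta\rho$. So $u$ stays positive, and $G$ never becomes negative. By Eq. 7,

$$T=\infty,\qquad\lambda^\dagger/\rho\to\lambda.\tag{11}$$

### B.4 Proof of Theorems 3.1 and 3.2

We first show that, outside a set of volume $O(t^{-d-1})$, both $\{t<T<\infty\}$ and $\{T=\infty,\ \lambda^\dagger<1/t\}$ lie in

$$\{\zeta_0\in\mathcal C,\ |I|\le C/t^2\}.\tag{12}$$

We discard the null set $\{G_0=0\}$.

Suppose that $u_0<0$. Then $G_0<0$, and Lemma A.2(ii) gives $r\ge cr_0$ at all later times. Apply the first bound of Lemma A.2(i) until $|G|=r_0^3$, and the second afterwards. This gives

$$T\le\frac C{r_0}\Big(1+\log_+\frac1{|G(\zeta_0/r_0)|}\Big).$$

Every power of this logarithm is integrable on the sphere. So the points with $u_0<0$ and $T>t$ have volume $O(t^{-d-1})$.

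Suppose that $u_0>0$ and $T<\infty$. Let $\rho_*$ be the value of $r$ when $u=0$. Lemma A.2(ii) gives $r\ge c\rho_*$ and $E\le Cr^3$ up to time $T_R$. Therefore $|\delta|\ge cr$ and $\dot u\le-c(u^2+\rho_*^2)$, which implies $T\le C/\rho_*$.

For $u_0>0$, both events thus force the trajectory to reach $r\le C/t$. For the second event this follows from Eq. 7. If $r_0\ge CK_0/t$, Lemma A.2(iii) keeps the trajectory in $\mathcal C$ until $r=CK_0/t$, where Eq. 8 gives $|I|\le C/t^2$. The remaining initial points have volume $O(t^{-d-1})$. This proves the claim.

For fixed $(\delta_0,\nu_0)$, the set in Eq. 12 has $u$-length at most $C/(t^2|\delta_0|)$. Since $d\ge2$, the function $1/|\delta_0|$ is integrable, so dominated convergence applies. By Eqs. 10 and 11, on almost every $u$-line the events of Theorem 3.1 agree, up to relative measure $o(1)$, with

$$-\frac{\pi^2}{\lambda^2t^2}<I<0\qquad\text{and}\qquad0<I<\frac{\ell^2}{\lambda^2}.$$

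This proves Theorem 3.1 with

$$K=\frac1{\lambda^2}\int\frac{\bar q(u_*,\delta,\nu)}{\partial_uI(u_*,\delta,\nu)}\,d\delta\,d\nu.$$

The hypothesis on $q$ makes $\bar q$ positive at a point of the closure of $\{I=0\}$, so $K>0$.

The same domination shows that any fixed deviation from Eq. 10 within $\{t<T<\infty\}$ has probability $o(t^{-2})$. Theorem 3.2 follows from Eq. 5, together with $u\lambda=\mu\lambda_Y$ and $\lambda^2=\lambda_Y^2/(a_j^2(2+2/h))$. $\square$

## C PROOF OF THEOREM 4.1

Here $h=1$, so $\nu$ is absent. Diagonalize $A$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Their ratios are those of $Y$. Put $\alpha_i=2+\sum_l(1-\lambda_l/\lambda_i)_+$. Let $\mathcal V(\rho)$ be the volume of the initial points with $r_0<R_0$ that reach $r\le\rho$ before $T_R$.

### C.1 A Jacobian Estimate

**Lemma C.1.** *Fix $\gamma>0$, and let $\omega(s)=\omega_0e^{-\gamma s}$ with $\omega_0$ small. For $\lambda\in(0,\infty]$, put $J=\{l:\lambda_l<\lambda\}$. Consider the solutions of Eq. 6 with $|\delta|\le\omega$ on $[0,S]$ and with a prescribed value of $\delta_{J^c}(0)$. On these solutions, the map $(\delta_J,E)(0)\mapsto(\delta_J,E)(S)$ is injective. Its Jacobian is comparable to $\exp(-S\sum_{l\in J}\lambda_l)$, uniformly in $S$.*

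*Proof.* The variable $z=(\delta,E/\omega)$ satisfies

$$z'=-Dz+\mathcal R(s,z),\qquad D=\operatorname{diag}(A,-\gamma).$$

On the convex set $\{|\delta|\le\omega\}$, the table gives $|\mathcal R|\le C\omega^2$ and $\operatorname{Lip}\mathcal R\le C\omega$. Split $z$ into $z_+=\delta_{J^c}$ and the rest $z_-$.

Let $\Delta$ be a difference of two solutions, or a solution of the variational equation, with $\Delta_+(0)=0\neq\Delta_-(0)$. The eigenvalues of $D_+$ exceed those of $D_-$, so $\beta=|\Delta_+|/|\Delta_-|$ satisfies $\beta'\le C\omega(1+\beta)^2$. As $\int\omega$ is small, $\beta\le1$ throughout. Consequently

$$\Delta_-'=(-D_-+O(\omega))\Delta_-.$$

This gives injectivity. Liouville's formula gives the determinant $\exp(-S\operatorname{tr}D_-+O(1))$. Returning from $E/\omega$ to $E$ cancels the factor $e^{\gamma S}$. $\square$

### C.2 The Lower Bound

Since $|\dot r|\le Cr^2$, a trajectory that reaches $r\le C\rho$ before $T_{R_1}$ has $T\ge c/\rho$. The ball $\{r_0\le\rho\}$ has probability at least $c\rho^{d+1}$. It remains to find such trajectories with probability $c\rho^{\alpha_i}$, for each $i$.

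We may assume that $\lambda=\lambda_i>0$. Let $v_i$ be the corresponding unit eigenvector. Fix a small $b$, take $\omega=2be^{-\lambda s}$, and define $S$ by $be^{-\lambda S}=\rho$. Put $\xi=e^{\lambda s}z$. Prescribe $\xi_+(0)$ within $b/100$ of $bv_i$, and $\xi_-(S)$ within $b/100$ of zero. The boundary value problem is

$$\xi_+(s)=e^{-(D_+-\lambda)s}\xi_+(0)+\int_0^se^{-(D_+-\lambda)(s-s')}e^{\lambda s'}\mathcal R_+\,ds',$$

$$\xi_-(s)=e^{(D_--\lambda)(S-s)}\xi_-(S)-\int_s^Se^{(D_--\lambda)(s'-s)}e^{\lambda s'}\mathcal R_-\,ds'.$$

All matrix exponentials here have norm at most one. The integrals have size $O(b^2)$ and Lipschitz constant $O(b)$. The right-hand side is therefore a contraction on the continuous paths within $b/10$ of $bv_i$.

Its fixed point has $|\delta|\ge0.9\,be^{-\lambda s}$ and $|E|\le0.2\,b^2e^{-2\lambda s}$. It lies in $\mathcal C$, so it is a true trajectory, and it ends at $r\le C\rho$. The prescribed values of $(\delta_J,E)(S)$ fill a volume $c\rho^{|J|+2}$. By Lemma C.1, with $b$ fixed, the initial points fill a volume at least

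$$c\rho^{|J|+2}\exp\Big(S\sum_{l\in J}\lambda_l\Big)\ge c\rho^{\alpha_i}.$$

For small $b$, the density $\bar q$ is bounded below on these points. Taking $\rho=c/t$ proves the lower bound.

### C.3 Trajectories That Come Close

We prove that

$$\mathcal V(\rho)\le C\rho^\alpha\log^2(1/\rho).\tag{13}$$

The points with $r_0\le K_0\rho$ contribute $O(\rho^{d+1})$. Any other trajectory that is counted satisfies Lemma A.2(iii) until $r=K_0\rho$. By symmetry we may take $u>0$. On this segment it lies in $\mathcal C$ and has $\delta^TA\delta\ge c|\delta|^2$. Hence $|\delta(s)|\le|\delta_0|e^{-\gamma s}$ for a fixed $\gamma>0$.

Classify these trajectories by a dyadic number $b$ with $b/2<|\delta_0|\le b$, and by the integer part $S$ of the $s$-time at which $r=K_0\rho$. There are $O(\log^2(1/\rho))$ classes. In each class, $|\delta(S)|\le C\rho$ and $|E(S)|\le C\rho^2$. Put $\Lambda=\log(b/\rho)>0$. Since $|\delta(S)|\ge cbe^{-\lambda_{\max}S}$, we have $S\ge\Lambda/\lambda_{\max}-C$.

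Apply Lemma C.1 with $\lambda=\Lambda/S$, and use $du=dE/(2u)$ with $u_0\asymp b$. The class has volume at most

$$Cb^{d-|J|-1}\rho^{|J|+2}e^{S\sum_J\lambda_l}=Cb^{d+1}\exp\Big(-2\Lambda-\sum_l(\Lambda-\lambda_lS)_+\Big).$$

The last sum is Lipschitz and piecewise linear in $S$. Its minimum over $S\ge\Lambda/\lambda_{\max}$ is attained at a breakpoint $S=\Lambda/\lambda_i$. So the volume is at most

$$Cb^{d+1}(\rho/b)^{\min_i\alpha_i}\le C\rho^\alpha.$$

Summing over the classes gives Eq. 13.

### C.4 Trajectories That Stay Away

Take $\rho=(\log t)^2/t$. Let $\Omega$ be the set of initial points with $T_R>t$ and $r\ge\rho$ on $[0,t]$. By Eq. 13, it suffices to show that $\Omega$ has volume at most $t^Ce^{-c\log^2t}$.

On $\Omega$ we have $\dot G\le-c\rho|G|$. If $G\le-\rho^{12}$ at some time up to $t/2$, then $|G(t)|\ge\rho^{12}e^{c\rho t/2}$. This is impossible for large $t$.

Let $t_1$ be the first time at which $G\le\rho^{12}$. Lemma A.2(i) gives $\int_0^{t_1}r\,dt\le C\log t$, so $t_1\le t/8$. By Lemma A.2(ii), the trajectory has length at most $C\rho^4$ on $[t_1,t/2]$. At the integer time $\lceil t_1\rceil$, it therefore belongs to

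$$Z=\{\zeta:\ \rho\le r\le R,\ \text{the trajectory of $\zeta$ moves at most $C\rho^4$ in time $t/4$}\}.$$

Since $|\operatorname{div}X|\le Cr$, the flow up to that time has Jacobian at least $t^{-C}$. Summing over the integer times gives $\operatorname{vol}\Omega\le t^C\operatorname{vol}Z$.

Cover $Z$ by $t^C$ balls of radius $\rho^4$ centered in $Z$. Consider one center $\zeta_c$, and put $r_c=|\zeta_c|$. The matrix $B=-M_0\nabla^2G(\zeta_c)$ is self-adjoint for the inner product given by $M_0^{-1}$, which we now use.

The Hessian of $G$ has a negative direction at every $\zeta\ne0$. If $\delta\ne0$, its $uu$-entry vanishes and its $u\delta$-block does not. If $\delta=0$, the block $uA$ is indefinite. By homogeneity and compactness, the top eigenvalue of $B$ is at least $cr_c$. We can thus choose a level $\ell\ge c'r_c$ below this eigenvalue, at distance at least $c'r_c$ from the spectrum.

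Take two points of $Z$ in the ball that differ by a multiple of a fixed top eigenvector. For time $t/4$, their difference satisfies $\dot\Delta=(B+O(r_c^2))\Delta$. Let $\beta$ be the Rayleigh quotient of $B$ at $\Delta$, and put $m=|(B-\beta)\Delta|/|\Delta|$. Then

$$\dot\beta\ge2m(m-Cr_c^2).$$

At $\beta=\ell$ we have $m\ge c'r_c$, so $\beta$ cannot cross $\ell$ downwards. Hence $|\Delta|$ grows at rate at least $c\rho$. It also remains $O(\rho^4)$, so $|\Delta(0)|\le Ce^{-c\rho t}$.

By Fubini's theorem, $\operatorname{vol}Z\le t^Ce^{-c\log^2t}$. This completes the proof of Theorem 4.1. $\square$

## D PROOF OF PROPOSITION 4.3

Put $\eta=k^{-1/2}$ and $z=\eta\sum_ix_i$, and consider $f=a\sigma(\varrho z)$. Write $e=f-f^*$, $m(\varrho)=\langle\sigma(\varrho g)\rangle$ and $m_2=\langle\sigma''(g)\rangle$.

Since $\sigma(x)-x/2$ is even, the components of $e$ along $1$ and $z$ are

$$e_0=a\,m(\varrho)-k\,m(1),\qquad e_1=\tfrac12(a\varrho-\sqrt k).$$

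We use these as coordinates. They satisfy

$$\frac{\varrho}{m(\varrho)}=\frac{\eta(1+2\eta e_1)}{m(1)+\eta^2e_0},\qquad a\varrho^2=\frac\varrho\eta(1+2\eta e_1).$$

So $\varrho/\eta$ and $a\varrho^2$ are smooth functions of $(\eta,e_0,e_1)$ near zero, and both equal $\sigma(0)/m(1)$ at $\eta=0$.

By Taylor's formula, $\mathbb E[e\mid z]$ is an affine function of $z$ plus

$$z^2\int_0^1(1-\tau)\Big(a\varrho^2\sigma''(\tau\varrho z)-\big\langle\sigma''(\tau\eta z+\sqrt{1-\eta^2}\,g)\big\rangle_g\Big)d\tau.$$

Its component $\Psi$ orthogonal to $1$ and $z$ is therefore a smooth $L^2$-valued function of $(\eta,e_0,e_1)$. At $\eta=0$ it equals $\frac12(\kappa-1)m_2(z^2-1)$, independently of $e_0$ and $e_1$.

Up to a constant, the loss is $e_0^2+e_1^2+\|\Psi\|^2$. The implicit function theorem gives a nondegenerate minimum with $e_0,e_1=O(\eta)$. By permutation symmetry, this point is critical in the full one-neuron landscape. Both $Y$ and the Hessian preserve the subspace of incoming directions orthogonal to $(1,\dots,1)$, and act on it as scalars.

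Along $(1,\dots,1)$, the eigenvalue of $Y/(2a)$ is

$$\langle\sigma''(\varrho z)z^2e\rangle\to\tfrac14(\kappa-1)m_2.$$

On the orthogonal subspace, two Gaussian integrations by parts give the eigenvalue

$$\langle\sigma''(\varrho z)e\rangle-\langle\sigma''(\varrho z)\sigma''(x_1)\rangle\to-\tfrac14m_2.$$

The Hessian on that subspace is $2a^2\langle\sigma'(\varrho z)^2\rangle+O(a)$, which is positive because $a\to\infty$.

It remains to check that $\kappa>1$. From $\sigma(x)\le\log2+x/2+x^2/8$ we get $m(1)<0.819$. From $\cosh^2x\ge1+x^2$ we get

$$4m_2\le\big\langle(1+g^2/4)^{-1}\big\rangle=2e^2\int_2^\infty e^{-x^2/2}dx<0.843.$$

Hence $4m(1)m_2<0.691<\log2$, that is, $\kappa>1$.

For large $k$, the matrix $Y$ thus has a negative eigenvalue of multiplicity $k-1$ and one positive eigenvalue. The ratio of the positive to the negative one tends to $1-\kappa$. In Eq. 1, choosing the negative eigenvalue gives a value tending to $2+\kappa$, and the other candidates exceed $k$. $\square$
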